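# How Far Can Variance Reduction Go for Personalized Influence? A Probe Lower Bound with Two Accuracy Regimes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of estimating the probability $R$ that a seed set activates a target user under the independent cascade model. Guo et al. reduced the variance of this estimate by integrating out the edges into the target. We ask how far any method can go. Suppose that a forward simulation from the seeds and a backward simulation from the target each cost at most $\chi$ adjacency-list probes in expectation. Let the allowed error be $\varepsilon\max\{R,\delta\}$, and put $S=\chi/\sqrt\delta$. For $\chi\ge12$ and $\varepsilon,\delta$ below absolute constants, we prove that every algorithm needs
$$\Omega\big(\min\{S/\varepsilon^{2},\ S^{4/3}/\varepsilon^{2/3}\}\big)$$
probes, even on layered networks of bounded degree with a uniform propagation probability. We give estimators that match this bound up to an additive $O(S\log S)$: on all networks when $\varepsilon\ge S^{-1/4}$, and on topologically ordered acyclic networks for smaller $\varepsilon$ as well. On networks with cycles, the $\varepsilon^{-2}$ law also ends at $\varepsilon=S^{-1/4}$, but a gap remains below that point. All bounds count probes rather than running time.

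**Keywords:** Personalized Influence; Variance Reduction; Query Complexity; Network Reliability

## 1. INTRODUCTION

Personalized influence maximization, introduced by Guo, Zhang, Zhou, Cao and Guo [1], asks for the seeds that are most likely to activate one user $w$. Their greedy algorithms spend nearly all their effort on estimating this probability. For that purpose they simulate the cascade without $w$ and average exactly over the edges into $w$. Their Theorem 1 says that this lowers the variance. Two examples suggest that much more is possible.

**Example 1.** Let $w$ have one incoming edge, of probability $1/2$, and let $R=\delta$ be small. The statistic of [1] is either $0$ or $1/2$, so its variance is $\delta/2-\delta^2$. Relative error $\varepsilon$ still takes order $1/(\varepsilon^2\delta)$ simulations.

**Example 2.** Suppose that, in an acyclic network, all paths to $w$ pass through one node $z$. The seeds reach $z$ with probability $\sqrt\delta$, and $z$ reaches $w$ with probability $\sqrt\delta$. Estimating the two factors separately takes only order $1/(\varepsilon^2\sqrt\delta)$ simulations.

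The examples raise three questions.

- **Generality.** Most networks have no such node $z$, and their paths overlap. Does the square-root saving survive?
- **Optimality.** Can an algorithm save more by inspecting the network in some other way?
- **Accuracy.** An algorithm can read edge probabilities exactly. Must it still pay the Monte-Carlo factor $\varepsilon^{-2}$?

We show that the saving is available on every network, and that it is optimal in the worst case for $\varepsilon\ge S^{-1/4}$, up to an additive $O(S\log S)$ probes. In this range the factor $\varepsilon^{-2}$ is forced by networks at their percolation threshold. Beyond it the rate changes. On ordered acyclic networks, the best relative error after $T$ probes decreases as $T^{-1/2}$ until $T\approx S^{3/2}$, and as $T^{-3/2}$ afterwards.

Section 2 defines the problem and proves the lower bound. Section 3 gives the estimators, and Section 4 compares the bounds. Sections 5 and 6 discuss earlier work and open questions.

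## 2. PERSONALIZED INFLUENCE ESTIMATION PROBLEM

### 2.1 Preliminaries

An instance consists of a finite directed network, a seed set $U$ and a target $w\notin U$. In the independent cascade model [2], each edge $e$ is *live* independently with probability $p_e$. Write $u\to v$ if there is a live path from $u$ to $v$, possibly of length zero. The personalized influence is $R=R_w(U)=\mathbb P(U\to w)$.

A *probe* names any node, a direction and an index $i$. It returns the node's $i$-th edge in that direction together with its probability, or reports that there is none.

A *forward run* samples the nodes reachable from $U$. A *backward run* samples the nodes that reach $w$. Their expected costs are
$$\sum_u\mathbb P(U\to u)(d^{\rm out}(u)+1)\qquad\text{and}\qquad\sum_v\mathbb P(v\to w)(d^{\rm in}(v)+1).$$
The instance is *$\chi$-local* if both costs are at most $\chi$. It is *ordered* if node identifiers increase along every edge. For example, a shortest-path community $L(v,w)$ of [1] is ordered once its nodes are numbered by distance from $v$.

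We use three standard facts about independent bits $x_i$ with means $q_i$ [14, 15].

- **Harris.** Decreasing events satisfy $\mathbb P(\bigcap_j E_j)\ge\prod_j\mathbb P(E_j)$.
- **Russo.** For an increasing event $E$, the derivative $\partial\mathbb P(E)/\partial q_i$ is the probability that $x_i$ is *pivotal*, meaning that flipping it changes whether $E$ holds.
- **Efron–Stein.** $\operatorname{Var}f\le\sum_iq_i(1-q_i)\,\mathbb E[(f|_{x_i=1}-f|_{x_i=0})^2]$.

### 2.2 Objective

An algorithm is given $U,w,\chi,\varepsilon,\delta$, where $0<\varepsilon\le1$ and $0<\delta\le1/4$. It is *$(\varepsilon,\delta)$-accurate* if, on every $\chi$-local instance under consideration, its output satisfies
$$\mathbb P\big(|\hat R-R|\le\varepsilon R_\delta\big)\ge3/4,\qquad R_\delta:=\max\{R,\delta\}.$$
Its *cost* is its worst-case expected number of probes on these instances. It may be adaptive and use unlimited computation. Throughout, $S=\chi/\sqrt\delta$.

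### 2.3 Hardness of the Objective

**THEOREM 1.** *There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that, for $\chi\ge12$, $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, every $(\varepsilon,\delta)$-accurate algorithm has cost at least*
$$c\cdot\min\{S/\varepsilon^2,\ S^{4/3}/\varepsilon^{2/3}\}.$$
*This holds even for one seed in an ordered, layered network with in- and out-degrees at most $4$ and all propagation probabilities equal to $1/2$.*

The idea is to keep a cascade critical for $L$ layers. It then examines only $O(L^2)$ edges on average. However, changing the edge density by order $\varepsilon/L$ changes its success probability by order $\varepsilon$, and detecting that change takes order $L^2/\varepsilon^2$ probes.

**The core network.** Let $L=2^r$ with $r\ge1$. There are layers $0,\dots,L+2r$. Each is a copy of $\{0,1,2,3\}^r$ and so has $L^2$ nodes. A node $(a_1,\dots,a_r)$ has four *potential edges*, to the nodes $(a_2,\dots,a_r,a)$ of the next layer. A path is thus described by a string. Between two given nodes that are $j$ layers apart, there is at most one potential path if $j\le r$, and there are exactly $4^{j-r}$ if $j\ge r$.

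Fix $\lambda\in[1,1+1/L]$, so that $\lambda^L\le3$. All potential edges in the first $r$ and last $r$ levels are present. Each potential edge in the $L$ *middle* levels is present independently with probability $\lambda/2$. Every present edge has propagation probability $1/2$.

Fix a node $s'$ in the first layer and a node $w'$ in the last. Let $Q$ be the probability that $s'\to w'$, given the set of present edges, and let $\rho(\lambda)=\mathbb EQ$.

**LEMMA 1.** *With $\kappa=4^{-48}$, we have $\rho(\lambda)\ge\kappa$ and $\rho'(\lambda)\ge\kappa L/\lambda$.*

PROOF. After averaging over the network, the potential edges are live independently. Middle edges have probability $\lambda/4$, and the others have probability $1/2$. The expected number of live $s'$–$w'$ paths is
$$4^{L+r}\,2^{-2r}(\lambda/4)^L=\lambda^L\ge1.$$

Fix a potential $s'$–$w'$ path $\gamma$. A *detour* is a nonempty potential path that joins two nodes of $\gamma$ and shares no edge with $\gamma$. If $\gamma$ is live and no detour is live, then $\gamma$ is the only live $s'$–$w'$ path.

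A detour from layer $i$ to layer $j$ requires $j-i>r$. There are at most $4^{j-i-r}$ such detours, so their probabilities sum to at most
$$3L^{-2}\cdot2^{\max\{r-i,0\}}\cdot2^{\max\{j-r-L,0\}}.$$
We have $\sum_i2^{\max\{r-i,0\}}=3L+r-1\le4L$, and the same bound holds for the sum over $j$. Hence the probabilities of all detours sum to at most $48$.

Each detour has probability $x\le1/2$, and $1-x\ge4^{-x}$ in this range. By Harris's inequality, no detour is live with probability at least $\kappa$. This event is independent of the edges of $\gamma$. Summing over $\gamma$ shows that there is exactly one live path with probability at least $\kappa$.

On that event, all $L$ middle edges of the path are live and pivotal. Russo's formula gives
$$\lambda\rho'(\lambda)=\sum_{e\text{ middle}}\mathbb P(e\text{ is live and pivotal})\ge\kappa L.\qquad\square$$

An algorithm faces one network rather than an average of networks, so we also need $Q$ to be concentrated.

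**LEMMA 2.** *$\operatorname{Var}Q\le9/L$. Moreover, the forward cost from $s'$ and the backward cost from $w'$ each have mean at most $50L^2$ over the choice of the network.*

PROOF. Given the network, let $Z(u)$ be the expected number of live $s'$–$u$ paths, and let $Z'(v)$ be the expected number of live $v$–$w'$ paths.

Take $u$ in layer $r+j$, where $0\le j\le L$. A potential $s'$–$u$ path is described by $j$ free symbols, and $\mathbb EZ(u)=\lambda^j/L$. Choose two such paths independently and uniformly, and let $\sigma$ be the number of middle edges they share. Each middle edge is present with probability at least $1/2$, so
$$\mathbb E[Z(u)^2]\le(\mathbb EZ(u))^2\,\mathbb E2^\sigma.$$

Number the free symbols and the middle levels backwards from $u$. The paths share their edge at level $i$ exactly when they agree on symbols $\max\{1,i-r\},\dots,i$. Hence they share all the levels $i_1<\dots<i_k$ with probability $\prod_t4^{-\min\{i_t-i_{t-1},\,r+1\}}$, where $i_0=0$. Since $2^\sigma$ counts the subsets of shared levels,
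$$\mathbb E2^\sigma\le\sum_{k\ge0}\Big(\sum_{g=1}^L4^{-\min\{g,r+1\}}\Big)^k\le\sum_{k\ge0}\Big(\frac13+\frac1{4L}\Big)^k\le2.$$
Thus $\mathbb E[Z(u)^2]\le2\lambda^{2j}/L^2$. Reversing edges and strings gives the corresponding bound for $Z'$.

Adding a middle edge $(u,v)$ increases $Q$ by at most $Z(u)Z'(v)/2$. The two factors depend on disjoint levels and are therefore independent. There are $4L^3$ middle edges, so Efron–Stein gives
$$\operatorname{Var}Q\le4L^3\cdot\frac14\cdot\frac14\cdot\frac{4\lambda^{2L}}{L^4}\le\frac9L.$$

For the cost, consider the sum of $\mathbb EZ(u)$ over a layer. It starts at $1$, doubles at each outer level, and is multiplied by $\lambda$ at each middle level. Its total over all layers is at most $L+3L^2+6L^2\le10L^2$. Each reached node costs at most five probes. The backward case is symmetric. $\square$

PROOF OF THEOREM 1. Put $\varepsilon_0=\kappa/12$. Let $L$ be the largest power of two with
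$$2\cdot10^4L^2\le S\sqrt{\kappa/2},$$
so that $L^2=\Theta(S)$. Since $S\ge12/\sqrt{\delta_0}$, we can fix $\delta_0\le\kappa/2$ so small that $L\ge2$, $30/\sqrt L\le\varepsilon_0$ and $S^{-1/4}\le\varepsilon_0$.

*The instance.* Let $a\ge0$ be the least integer with $2^{-a}\le\chi/(10^4L^2)$. Join the seed to $s'$ by a path of $a$ edges, and join $w'$ to the target by another such path. All these edges have probability $1/2$. Then $R=4^{-a}Q$, and
$$4^{-a}\ge\min\{1,\ \chi^2/(2\cdot10^4L^2)^2\}\ge2\delta/\kappa.$$

Put $\varepsilon_*=\max\{\varepsilon,30/\sqrt L\}$. Call the network *good* if $|Q-\rho(\lambda)|\le\varepsilon_*$ and both core costs are at most $5000L^2$. By Lemma 2 and the inequalities of Chebyshev and Markov, it is good with probability at least $0.97$.

In a good network, both costs of the whole instance are at most $6+2^{-a}\cdot5000L^2\le\chi$. Also $Q\ge\kappa/2$, which gives $R\ge\delta$.

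*Two hypotheses.* Put $\theta=12\varepsilon_*/(\kappa L)\le1/L$, and let $\lambda$ be either $1$ or $1+\theta$. By Lemma 1,
$$\rho(1+\theta)-\rho(1)\ge\kappa L\ln(1+\theta)\ge6\varepsilon_*.$$

Take an accurate algorithm of cost $T$, and abort it if it attempts more than $20T$ probes. Under either hypothesis, with probability at least $0.75-0.05-0.03>2/3$, it finishes and $4^a\hat R$ lies within $2\varepsilon_*$ of $\rho(\lambda)$. It then identifies $\lambda$. Hence its transcripts under the two hypotheses have total variation distance at least $1/3$.

Each probe can be answered from at most four presence bits. Each newly read bit contributes at most $\theta^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $80T\theta^2\ge2/9$. Therefore
$$T=\Omega(L^2/\varepsilon_*^2)=\Omega\big(\min\{S/\varepsilon^2,\ S^{3/2}\}\big).\tag{1}$$
This proves the theorem for $\varepsilon\ge S^{-1/4}$.

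*Higher accuracy.* If $\varepsilon<S^{-1/4}$, put $x=(\varepsilon S^{1/4})^{-8/9}>1$. An $(\varepsilon,\delta)$-accurate algorithm is also $(\varepsilon x,\delta/x)$-accurate. The new parameters have $S'=S\sqrt x$ and $\varepsilon x=S'^{-1/4}\le\varepsilon_0$. Applying (1) to them gives
$$T=\Omega(S'^{3/2})=\Omega(S^{4/3}/\varepsilon^{2/3}).\qquad\square$$

The same construction applies to the comparison that a greedy step makes.

**COROLLARY 1.** *Let $\chi\ge24$, $\delta\le\delta_0$ and $S^{-1/4}\le\varepsilon\le\varepsilon_0$. Two given users each form a $\chi$-local instance with $w$. Both have influence at least $\delta$, and their influences differ by a factor of at least $1+\varepsilon$. Naming the more influential user with probability $3/4$ requires $\Omega(S/\varepsilon^2)$ expected probes in the worst case.*

PROOF. Build two independent networks as above, with $\chi/2$ in place of $\chi$, and identify their targets. Give them the parameters $(1,1+\theta)$ or $(1+\theta,1)$. With probability at least $0.94$ both are good. Their values of $Q$ then differ by at least $4\varepsilon_*$, so the promises hold. An algorithm aborted as above identifies the ordering with probability at least $0.64$. The same divergence argument gives (1). $\square$

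## 3. APPROXIMATE ALGORITHMS

We give three unbiased estimators. Each uses backward runs to evaluate unfinished forward runs.

A forward run examines one edge at a time. Its *state* $x$ records the examined edges and their outcomes. The reached set $A(x)$ consists of $U$ and the heads of the live examined edges. The run ends when every edge with tail in $A(x)$ has been examined.

For an independent live-edge sample $\omega$, let $h(x,\omega)=1$ if $\omega$ contains a path from $A(x)$ to $w$ that uses no edge examined in $x$. Otherwise let $h(x,\omega)=0$. Considering the last node of a path that lies in $A(x)$ shows that
$$M(x):=\mathbb E_\omega h(x,\omega)=\mathbb P(U\to w\mid x).$$
One backward run on $\omega$ reveals every $\omega$-path to $w$. It therefore determines $h(x,\omega)$ **for all states $x$, with no further probes**.

At step $t$, the run is in state $x_t$ and examines an edge with head $v_t$, probability $p_t$ and outcome $\xi_t\in\{0,1\}$. Let $x_t^+$ and $x_t^-$ be the next state if the edge is live or dead, respectively. Write
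$$M_t=M(x_t),\qquad M_t^\pm=M(x_t^\pm),\qquad\pi_t=M_t^+-M_t^-\ge0.$$
Then $M_t=p_tM_t^++(1-p_t)M_t^-$, and so
$$M_{t+1}-M_t=(\xi_t-p_t)\pi_t.\tag{2}$$

### 3.1 Stopping algorithm

The estimator of [1] averages over the edges that enter $w$. We instead average over every edge whose success would make the state valuable.

Fix the order of exploration, say breadth first. A *rule* decides from $x_t$ whether to *flag* step $t$. The run stops at the first flagged edge that turns out to be live. Its *credit* is $X=\sum_{t\text{ flagged}}p_tM_t^+$, including the stopping step.

**LEMMA 3.** *If every unflagged step has $M_t^+<\beta$, where $\beta\le1$, then $\mathbb EX=R$ and $\mathbb E[X^2]\le2R\max\{\beta,R\}$.*

PROOF. Edges into $w$ have $M_t^+=1$ and are flagged. So a run that ends without being stopped has final value $M=0$. By backward induction, the expected credit from step $t$ onwards is $p_tM_t^++(1-p_t)M_t^-=M_t$, whether or not step $t$ is flagged. In particular, $\mathbb EX=R$.

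While the run continues, $M_t$ can increase only at unflagged steps. Hence $M_t\le\max\{\beta,R\}$. The credit $a_t$ of step $t$ is determined by $x_t$, so
$$\mathbb E[X^2]\le2\,\mathbb E\sum_ta_t\sum_{t'\ge t}a_{t'}=2\,\mathbb E\sum_ta_tM_t\le2R\max\{\beta,R\}.\qquad\square$$

**Algorithm 1: Stopping Algorithm**

1. Put $\eta=\sqrt\delta$, $N=\lceil200/(\varepsilon^2\eta)\rceil$ and $K=\lceil(6/\eta)\ln(20N\chi)\rceil$.
2. Make $K$ pilot backward runs. Flag a step if at least $K\eta$ of them have $h(x_t^+,\omega)=1$.
3. Make $N$ forward runs under this rule, and $N$ fresh backward runs $\omega_1,\dots,\omega_N$.
4. Output the average, over all $N^2$ pairs $(i,j)$, of $H_{ij}=\sum_{t\text{ flagged in run }i}p_t\,h(x_t^+,\omega_j)$.

**THEOREM 2.** *On all $\chi$-local instances, Algorithm 1 is $(\varepsilon,\delta)$-accurate and has cost $O(S/\varepsilon^2+S\log S)$.*

PROOF. The cost is at most $(2N+K)\chi$, which has the stated order. The output is unbiased by Lemma 3 with $\beta=1$.

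First consider a fixed rule that is *sound*: flagged steps have $M_t^+\ge\eta/2$, and unflagged steps have $M_t^+<2\eta$. Write $H=H_{11}$. Its mean given the forward run is $X$, and Lemma 3 gives $\mathbb E[X^2]\le6R_\delta^2/\eta$.

For a fixed forward run, Minkowski's inequality gives
$$\|H\|_{L^2(\omega)}\le\sum_{t\text{ flagged}}p_t\sqrt{M_t^+}\le X\sqrt{2/\eta}.$$
Hence $\mathbb E[H^2]\le2\mathbb E[X^2]/\eta$. A second use of Minkowski's inequality gives $\mathbb E\big[\mathbb E[H\mid\omega]^2\big]\le2R^2/\eta$. Terms that share neither run are independent, so
$$\operatorname{Var}\hat R\le\frac{\mathbb E[X^2]+\mathbb E\big[\mathbb E[H\mid\omega]^2\big]}N+\frac{\mathbb E[H^2]}{N^2}\le\Big(\frac8{\eta N}+\frac{12}{(\eta N)^2}\Big)R_\delta^2\le\frac{\varepsilon^2R_\delta^2}{20}.$$
So a sound rule fails with probability at most $1/20$.

Now consider the pilot rule. For the analysis, correct each of its unsound decisions. The corrected rule is sound for every outcome of the pilot, so the bound above applies to it.

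Extend the $N$ forward runs to completion. The completed runs are independent of the pilot and have at most $N\chi$ steps in expectation. At any fixed step, Chernoff's bounds show that the pilot's decision is unsound with probability at most $\exp(-K\eta/6)\le1/(20N\chi)$. Thus the actual and corrected rules give the same output except with probability $1/20$. The total failure probability is at most $1/10$. $\square$

### 3.2 Speeding-up algorithm for ordered networks

For higher accuracy we use the backward runs to cancel forward noise. From $N$ backward runs, define
$$\hat\pi_t=\frac1N\sum_{j=1}^N\big(h(x_t^+,\omega_j)-h(x_t^-,\omega_j)\big).$$
Each summand is an indicator with mean $\pi_t$. It vanishes unless $v_t\to w$ in $\omega_j$. Thus, for every fixed step,
$$\mathbb E[(\pi_t-\hat\pi_t)^2]\le\pi_t/N\le\mathbb P(v_t\to w)/N.\tag{3}$$

Define the *corrected value* of a complete forward run as
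$$Y=1_{\{w\text{ is reached}\}}-\sum_t(\xi_t-p_t)\hat\pi_t.$$
Summing (2) over the run gives
$$Y=R+\sum_t(\xi_t-p_t)(\pi_t-\hat\pi_t).\tag{4}$$

We now make $N^2$ forward runs for the probe cost of $N$, by moving them in groups of at least $N$.

**Algorithm 2: Grouped Algorithm**

1. Put $N=\lceil(8\chi/(\varepsilon\delta)^2)^{1/3}\rceil$. Make $N$ backward runs, and start $N^2$ forward runs together.
2. Take the reached nodes $u$ in increasing order. Let $n_u$ be the number of runs that have reached $u$. For each edge $e$ leaving $u$:
   - If $p_en_u\ge N$, round $p_en_u$ randomly to an adjacent integer $J$, preserving the mean.
   - Otherwise, set $J=N$ with probability $p_en_u/N$, and $J=0$ with the remaining probability.
   - Make $e$ live in a uniformly random set of $J$ of these $n_u$ runs, and dead in the rest.
3. Output the average corrected value of the $N^2$ runs.

**THEOREM 3.** *On ordered $\chi$-local instances, Algorithm 2 has variance at most $2\chi/N^3$. It is $(\varepsilon,\delta)$-accurate and has cost $O(S^{4/3}/\varepsilon^{2/3})$.*

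PROOF. By the ordering, $n_u$ is final when $u$ is processed, and each edge is processed at most once. Every nonzero $J$ is at least $N$. So every reached node has $n_u\ge N$, and step 2 always has $J\le n_u$.

Given the whole past, each run that examines $e$ finds it live with probability $p_e$. Each run alone is therefore an ordinary forward run, and
$$\mathbb P(n_u>0)\le\mathbb E[n_u]/N=N\,\mathbb P(U\to u).$$
The forward runs together cost at most $N\chi$ probes in expectation, and so do the backward runs.

Condition on the backward runs. By (4), $N^2(\hat R-R)$ is a sum of martingale differences, one for each processed edge $e=(u,v)$. This difference is $\sum_i(\xi_i-p_e)y_i$, where $i$ ranges over the $n_u$ runs and $y_i=\pi_i-\hat\pi_i$ is fixed by the past.

Let $\bar y$ be the mean of the $y_i$. Conditioning on $J$ and using the variance formula for sampling without replacement, the conditional variance of the difference is at most
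$$\operatorname{Var}(J)\,\bar y^2+\sum_iy_i^2\le\Big(\frac{N^2}4+n_u\Big)\frac1{n_u}\sum_iy_i^2\le\frac{2N^2}{n_u}\sum_iy_i^2.$$
The forward process is independent of the backward runs. By (3), the expectation of this bound is at most $2N\,\mathbb P(v\to w)$. Summing over the edges,
$$\operatorname{Var}\hat R\le\frac2{N^3}\sum_vd^{\rm in}(v)\,\mathbb P(v\to w)\le\frac{2\chi}{N^3}\le\frac{\varepsilon^2\delta^2}4.$$
Chebyshev's inequality gives the accuracy. The cost is at most $2N\chi=O(S^{4/3}/\varepsilon^{2/3})$. $\square$

### 3.3 Speeding-up algorithm for general networks

With cycles, runs can reach a node after it has been processed, and the groups break up. We therefore use independent runs.

**Algorithm 3: Corrected Algorithm**

1. Put $N=\lceil4\chi^{1/4}\delta^{-5/8}/\varepsilon\rceil$.
2. Make $N$ forward runs and $N$ backward runs, all independent.
3. Output the average corrected value of the forward runs.

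**THEOREM 4.** *On all $\chi$-local instances, Algorithm 3 is $(\varepsilon,\delta)$-accurate and has cost $O(S^{5/4}/\varepsilon)$.*

PROOF. Let $I(x)$ be the expected sum of $p_t(1-p_t)\pi_t$ over the remaining steps of a run in state $x$. Let $I$ be its value at the initial state. By (3), (4) and the orthogonality of martingale differences, $\operatorname{Var}\hat R\le I/N^2$. We claim that
$$I\le3\sqrt\chi\,R^{3/4}.\tag{5}$$
This gives $\operatorname{Var}\hat R\le3\varepsilon^2R_\delta^2/16$, and the theorem follows because the cost is at most $2N\chi$.

We first bound $I(x)$ by the argument of O'Donnell and Servedio [13]. Continue the run from $x$ using $\omega$. By (2),
$$I(x)=\mathbb E\Big[h(x,\omega)\sum_e(\omega_e-p_e)\Big],$$
where the sum is over the edges that the continuation reads. Once a search has determined $h(x,\omega)$, the unread edges contribute zero in expectation. So we may instead sum over all edges unexamined in $x$, or over those read by any other search that determines $h(x,\omega)$.

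Use the backward search from $w$ through the unexamined edges. It reads at most $\chi$ edges on average, so the sum has second moment at most $\chi/4$. Cauchy–Schwarz gives
$$I(x)\le\tfrac12\sqrt{\chi M(x)}.\tag{6}$$

This proves (5) if $R=0$. Otherwise put $\beta=\sqrt R$, and flag exactly the steps with $M_t^+\ge\beta$. Split $I$ into three parts according to the stopped run of Lemma 3.

- Its flagged steps contribute at most $\mathbb EX=R$.
- At its unflagged steps, the conditional expectation of $X$ changes by $(\xi_t-p_t)\pi_t$. Over these steps we therefore have $\mathbb E\sum p_t(1-p_t)\pi_t^2\le\mathbb E[X^2]\le2R^{3/2}$. By Cauchy–Schwarz, they contribute at most $\sqrt{\chi/2}\,R^{3/4}$.
- By (6), the steps after stopping contribute at most
$$\mathbb E\sum_{t\text{ flagged}}\tfrac12p_t\sqrt{\chi M_t^+}\le\tfrac12\sqrt{\chi/\beta}\;\mathbb EX=\tfrac12\sqrt\chi\,R^{3/4}.$$

Adding the three parts proves (5). $\square$

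## 4. PARAMETER STUDY

Table 1 collects the bounds. They are asymptotic, the constant in Theorem 1 is not optimized, and we report no experiments.

**Table 1: Probe costs for $\chi\ge12$, $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$**

| | $\varepsilon\ge S^{-1/4}$ | $\varepsilon<S^{-1/4}$ |
|---|---|---|
| Estimator of [1] | $O(S/(\varepsilon^2\sqrt\delta))$ | $O(S/(\varepsilon^2\sqrt\delta))$ |
| Lower bound | $\Omega(S/\varepsilon^2)$ | $\Omega(S^{4/3}/\varepsilon^{2/3})$ |
| Ordered networks | $O(S/\varepsilon^2+S\log S)$ | $O(S^{4/3}/\varepsilon^{2/3})$ |
| All networks | $O(S/\varepsilon^2+S\log S)$ | $O(S^{5/4}/\varepsilon)$ |

Three conclusions follow within this parameter range.

(1) For $S^{-1/4}\le\varepsilon\le(\log S)^{-1/2}$, the optimal cost on general networks is $\Theta(\chi/(\varepsilon^2\sqrt\delta))$. The guarantee of [1] can be improved by a factor of order $1/\sqrt\delta$, and by no more.

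(2) For $\varepsilon<S^{-1/4}$, the optimal cost on ordered networks is $\Theta\big((\chi^2/(\varepsilon\delta))^{2/3}\big)$.

(3) On general networks, the cost is $o(S/\varepsilon^2)$ whenever $\varepsilon=o(S^{-1/4})$. So the transition occurs at the same accuracy with or without cycles.

## 5. RELATED WORK

Kempe et al. [2] established the live-edge approach to influence maximization. Guo et al. [1] introduced the single-target problem and the estimator studied here. Backward runs are the reverse samples of Borgs et al. [3], who used them for global maximization. The quantity $R$ is also known as directed two-terminal reliability. Feng and Guo [8] gave a fully polynomial randomized approximation scheme for acyclic networks, and Feng, Fu and Guo [9] gave one for general networks. Their bounds are polynomial in the size of the whole network and do not address local probe cost.

The closest line of work concerns personalized PageRank. The idea of obtaining a square-root saving by working from both ends is due to Lofgren et al. [4, 5]. The bound in [5], averaged over targets, is $O(\varepsilon^{-1}\sqrt{d/\delta})$ for average degree $d$. Bertram et al. [6] proved tight bounds for that problem at constant $\varepsilon$. These methods use a linear identity for random walks, which independent cascades do not satisfy. Theorem 1 rules out the analogous bound $O(S/\varepsilon)$ for cascades.

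Several ingredients of our estimators are classical. Stopping at an importance level comes from splitting [10]. Correcting by an approximate martingale was studied by Henderson and Glynn [11]. L'Ecuyer et al. [12] use approximate conditional reliabilities to guide sampling. The rounding in Algorithm 2 resembles the randomized push of Wang et al. [7]. To our knowledge, the lower bound and the probe guarantees proved here are new.

## 6. CONCLUSION AND FUTURE WORK

We have proved a lower bound that limits every method of estimating personalized influence from adjacency-list probes. Up to an additive $O(S\log S)$, it is attained on all networks for $\varepsilon\ge S^{-1/4}$, and on ordered networks in both regimes.

Two questions remain open. First, for networks with cycles and $\varepsilon<S^{-1/4}$, we have not closed the gap between $S^{4/3}/\varepsilon^{2/3}$ and $S^{5/4}/\varepsilon$. Second, our estimators run in time polynomial in $S/\varepsilon$ and the number of probes made. We do not know whether their running time can be brought down to their probe cost.
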